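\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\CP{\mathit{CP}}
\newcommand\logic{\mathsf{L}}
\newcommand\J{\mathsf{J}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\CPL{\mathsf{CPL}}
\newcommand\CPPL{\mathsf{CPPL}}
\newcommand\CPJ{\mathsf{CPJ}}
\newcommand\CPPJ{\mathsf{CPPJ}}
\newcommand\LPPS{\mathsf{LPP^S}}
\newcommand\Prop{\mathsf{Prop}}
\newcommand\cpnb{\mathsf{cpnb}}
\newcommand\Ax{\mathsf{Ax}}
\newcommand\CS{\mathsf{CS}}
\newcommand\Ord{\mathsf{Ord}}
\newcommand\HTP{\mathsf{H10}}
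\newcommand\np{\mathsf{NP}}
\newcommand\conp{\mathsf{coNP}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\cclass{\mathsf{C}}
\newcommand\E{\mathcal{E}}
\newcommand\PP{\mathcal{P}}
\newcommand\ax[1]{\textup{\textsf{(#1)}}}

\title{Satisfiability in Logics with Approximate Conditional Probabilities: From NP to Hilbert's Tenth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let L be a logic that contains classical propositional logic. We add to L operators stating that a conditional probability is above, below or infinitely close to a threshold. Probabilities lie in the field $\Q(\eps)$, where $\eps$ is a positive infinitesimal. When thresholds are written with full lists of coefficients, satisfiability is NP-complete over classical logic and $\Sigma^p_2$-complete over the justification logic J. This answers a question of Kokkinis. Iterating the operators over classical logic gives a PSPACE-complete problem.

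Our main result is that decidability can fail once justifications may refer to conditional probabilities. Take any sound finite list of axiom schemes that contains propositional logic and schematically derives five elementary laws of probability. If every scheme is justified by constants of its own, then satisfiability is undecidable. With rational thresholds, polynomial side conditions and a computable assignment of constants, it is Turing equivalent to Hilbert's tenth problem over $\Q$.

If every constant justifies every axiom, the answer depends on the list. The standard probability axioms give an undecidable logic for one axiomatization of propositional logic. They give a PSPACE-complete logic for every such axiomatization once strict comparisons are primitive and finitely many valid schemes about order are added.
\end{abstract}

\noindent\textbf{keywords:} probabilistic logic, conditional probability, justification logic, computational complexity, Hilbert's tenth problem

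\section{Introduction}

\subsection{Background and Related Work}

A probabilistic logic extends a base logic with statements about the probabilities of its formulas. Fagin, Halpern and Megiddo~\cite{FHM} proved that satisfiability of linear statements of this kind is $\np$-complete, by showing that the associated linear systems have small solutions. To model default reasoning, Ra\v{s}kovi\'c, Markovi\'c and Ognjanovi\'c~\cite{RMO} introduced the decidable logic $\LPPS$, in which probabilities may be infinitesimal. Its formula $\CP_{\approx 1}(\alpha,\beta)$ says that the probability of $\alpha$ given $\beta$ is infinitely close to $1$, and is read as ``if $\beta$, then normally $\alpha$''.

Justification logic~\cite{Art} has formulas $t:A$, which say that the term $t$ is evidence for $A$. Constants are evidence for axioms, as prescribed by a \emph{constant specification}, and the term $t\cdot u$ records a use of modus ponens. Probabilistic operators were placed on top of the basic justification logic $\J$ in~\cite{KMOS}. In the logic $\PPJ$ of~\cite{KOS} the two kinds of operators are freely nested, and constants also justify the axioms of probability. Ognjanovi\'c, Savi\'c and Studer~\cite{OSS} placed the operators of $\LPPS$ on top of $\J$, without nesting, and obtained the logic $\CPJ$.

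Kokkinis~\cite{Kok} showed that unconditional probabilistic operators are cheap. Given an oracle for the base logic, satisfiability is in $\np$ without iteration and in $\pspace$ with iteration. In particular, $\PPJ$ is $\pspace$-complete. He asked for the complexity of $\LPPS$ and $\CPJ$.

The treatment of $\PPJ$ has one step that is special to justifications. A term records the shape of a derivation, but not the formulas in it. Kuznets~\cite{Kuz00} recovers these formulas by unification. In $\PPJ$ the missing formulas also contain numbers, which must satisfy the side conditions of the axioms. These conditions are linear, so linear programming finds the numbers~\cite{Kok}. Conditional probability, however, is governed by the non-linear axiom
\[
P_{=s}B\land P_{=r}(A\land B)\to\CP_{=r/s}(A,B).
\]
We will see that this difference is decisive.

Three earlier phenomena are related to ours. Languages that can compare two conditional probabilities are complete for the existential theory of the reals~\cite{IIMM}; our languages only compare a conditional probability with a constant. Kuznets obtained undecidable justification logics from decidable constant specifications that are not schematic (see~\cite{Kuz08}); all our specifications are schematic. Finally, in first-order logic it is undecidable whether a given proof skeleton can be completed to a proof of a given sequent~\cite{KP}. Our main theorem is an analogue of this for a decidable propositional logic, with an arithmetical cause.

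\subsection{Our Contribution}

We first extend both upper bounds of~\cite{Kok} to approximate conditional probabilities. Throughout, a polynomial in $\eps$ is written as the full list of its coefficients. It follows that $\LPPS$ is $\np$-complete, that $\CPJ$ is $\Sigma^p_2$-complete, and that the iterated version of $\LPPS$ is $\pspace$-complete. This part combines the small model technique of~\cite{FHM,Kok} with linear programming over rational functions, as in~\cite{Jer}.

We then define the iterated logic $\CPPJ$ by the recipe that gives $\PPJ$. One would expect it to be $\pspace$-complete as well. We prove the following.
\begin{enumerate}
\item Let the constant specification be \emph{injective}: each scheme has a constant, and no constant has two schemes. This is the standard setting for lower bounds in justification logic~\cite{Mil,BK}. Then $\CPPJ$ is undecidable. This holds for every sound finite list of schemes that contains propositional logic and schematically derives five elementary laws of probability (Theorem~\ref{thm:main}).
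\item With rational thresholds and no infinitesimals, these logics are Turing equivalent to Hilbert's tenth problem over $\Q$, provided that the side conditions are polynomial and the specification is computable (Theorem~\ref{thm:rational}). A recent preprint~\cite{OAI} gives a negative solution to that problem. None of our proofs uses it.
\item Let the specification be \emph{total}, as in~\cite{Kok}: every constant justifies every axiom. Then the standard probability axioms give an undecidable logic for a suitable axiomatization of propositional logic (Theorem~\ref{thm:main}). After finitely many valid schemes about order are added, the logic is $\pspace$-complete for every axiomatization of propositional logic (Theorem~\ref{thm:decidable}). This last result uses strict comparisons as primitive operators.
\end{enumerate}
Thus two decidable logics combine into an undecidable one, although no axiom connects evidence with probability.

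\subsection{Outline of the Paper}

Section~\ref{sec:pre} collects the facts we need about ordered fields and linear systems. Sections~\ref{sec:non} and~\ref{sec:iter} treat non-iterated and iterated operators over an arbitrary base logic. Section~\ref{sec:appl} turns to classical logic and justification logic, and contains the main results. Section~\ref{sec:concl} lists the cases that remain open.

\section{Preliminaries}\label{sec:pre}

Following~\cite{Kok}, a base logic $\logic$ is given by a set of \emph{basic formulas} and a class of \emph{evaluations}, which assign truth values to them. The basic formulas include an infinite set $\Prop$ of atoms, and every truth assignment to $\Prop$ extends to an evaluation. Formulas of $\logic$ are built from basic formulas with $\lnot$ and $\land$. We fix an atom $p_0$ and abbreviate
\begin{align*}
A\lor B&\equiv\lnot(\lnot A\land\lnot B), & A\to B&\equiv\lnot A\lor B,\\
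A\leftrightarrow B&\equiv(A\to B)\land(B\to A), & \top&\equiv p_0\to p_0.
\end{align*}
Implication associates to the right. A \emph{$\cpnb$-formula} is a conjunction of basic formulas and negated basic formulas. The \emph{basic problem} asks whether some evaluation satisfies a given $\cpnb$-formula. All oracle queries in this paper have polynomial length.

The letter $F$ denotes $\Q$ or the field $\Q(\eps)$ of rational functions. The latter is ordered by giving a non-zero polynomial the sign of its lowest non-zero coefficient. Let $S=\{a\in F\mid 0\le a\le 1\}$. We write $a\approx b$ if $|a-b|<1/n$ for all positive integers $n$. In $\Q$ this is equality. For each $a\in S$ there is exactly one rational $r\approx a$, the \emph{standard part} of $a$. For $a\in\Q(\eps)$, with $K$ ranging over the positive integers, we have
\begin{equation}\label{eq:inf}
a\approx0\iff\exists K\;|a|\le K\eps\iff a^2<\eps .
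\end{equation}

\begin{definition}[Sizes]
An element of $F$ is written as a quotient of two integer polynomials in $\eps$. Each polynomial is given by the list of all its coefficients, in binary. The \emph{size} of the element is the length of this description.
\end{definition}

\emph{Hilbert's tenth problem} $\HTP(F)$ asks whether a given polynomial in several unknowns has a zero in $F$. The coefficients lie in $\Z$ if $F=\Q$, and in $\Z[\eps]$ if $F=\Q(\eps)$. We use two known theorems.

\begin{theorem}[Denef~\cite{Den}]\label{thm:denef}
$\HTP(\Q(\eps))$ is undecidable.
\end{theorem}

\begin{theorem}[Allender et al.~\cite{ABKM}]\label{thm:posslp}
The sign of an integer computed from $1$ by a given straight-line program with $+,-,\times$ can be found in the counting hierarchy, and hence in polynomial space.
\end{theorem}

\begin{lemma}\label{lem:sign}
The sign of an element of $\Q(\eps)$ computed from $1$ and $\eps$ by a given straight-line program with $+,-,\times,/$ can be found in polynomial space.
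\end{lemma}

\begin{proof}
Computing numerators and denominators separately, we may assume that the program has no division. Let $\ell$ be its length. It computes an integer polynomial whose coefficients have absolute values summing to at most $2^{2^\ell}$. So the sign does not change if we substitute $2^{-2^{\ell+1}}$ for $\eps$. This number is obtained from $1/2$ by $\ell+1$ squarings. We separate numerators and denominators again and apply Theorem~\ref{thm:posslp}.
\end{proof}

A \emph{distribution} on a finite set $I$ is a map $x:I\to S$ with sum $1$. For $U\subseteq I$ let $x(U)=\sum_{j\in U}x_j$.

\begin{lemma}[Small Weights]\label{lem:weights}
For $1\le i\le m$ let $U_i\subseteq V_i\subseteq I$ and $s_i\in S$. For a distribution $x$ put $\rho_i(x)=x(U_i)/x(V_i)$, or $\rho_i(x)=1$ if $x(V_i)=0$. Then for every distribution $x$ there is a distribution $y$ such that
\begin{enumerate}[label=(\arabic*)]
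\item $y$ has at most $2m+1$ positive entries, all of them in the support of $x$;
\item the entries of $y$ have size polynomial in $m$ and the sizes of the $s_i$;
\item $\rho_i(y)-s_i$ and $\rho_i(x)-s_i$ have the same sign, and $\rho_i(y)\approx s_i$ holds if and only if $\rho_i(x)\approx s_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x$ has more than $2m+1$ positive entries, some non-zero vector $z$ on its support satisfies $z(I)=z(U_i)=z(V_i)=0$ for all $i$. We move $x$ along $z$ until an entry vanishes. So we may assume that $x$ has $n\le2m+1$ positive entries, and we shrink $I$ to this support. We discard the indices $i$ for which $V_i$ becomes empty.

Write $s_i=f_i/g_i$ with $g_i>0$. Put $\ell_i(y)=g_i\,y(U_i)-f_i\,y(V_i)$, and let $\sigma_i$ be the sign of $\ell_i(x)$. Consider the following linear system in $y$, with a positive integer parameter $K$:
\begin{align*}
y_j&\ge1 &&\text{for } j\in I,\\
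\ell_i(y)&=0 &&\text{if }\sigma_i=0,\\
\sigma_i\ell_i(y)&\ge1 &&\text{if }\sigma_i\ne0,\\
\sigma_i\ell_i(y)&\le K\eps\, g_i\,y(V_i) &&\text{if }\sigma_i\ne0\text{ and }\rho_i(x)\approx s_i,\\
K\sigma_i\ell_i(y)&\ge g_i\,y(V_i) &&\text{if }\rho_i(x)\not\approx s_i.
\end{align*}
The fourth line does not occur when $F=\Q$. Any solution, for any $K$, satisfies (1) and (3) after division by its sum. By~\eqref{eq:inf}, a positive multiple of $x$ is a solution for all large $K$.

Write the system as $My\ge b$. Its solution set contains no line, so it has a vertex whenever it is non-empty. Hence one choice of $n$ rows determines a vertex for infinitely many $K$. By Cramer's rule, this vertex has coordinates $D_j/D$, and the entries of $My-b$ at the vertex are $R_k/D$, where $D,D_j,R_k\in\Z[\eps,K]$. Expanding the determinants shows that these polynomials have polynomial degree. Their coefficients are bounded in absolute value by an integer $C$ with polynomially many bits.

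Take one of these polynomials that is not zero. Its lowest non-zero coefficient with respect to $\eps$ is an integer polynomial in $K$, which has no real root above $C+1$. So the sign of the polynomial is the same for all $K\ge C+2$. The chosen rows therefore determine a solution for $K=C+2$ as well. This solution and its normalization have polynomial size.
\end{proof}

For $F=\Q$ the proof also works if $x$ is real. So in that case we could allow real-valued measures below without changing the satisfiable formulas.

\section{Non-Iterated Conditional Probabilistic Logics}\label{sec:non}

\subsection{Semantics}

We use operators $\CP_{\bowtie s}$, where ${\bowtie}\in\{<,\le,\ge,>,\approx\}$ and $s\in S$. The \emph{threshold} $s$ must be rational if $\bowtie$ is $\approx$. The formulas of $\CPL$ are the formulas of $\logic$ and the Boolean combinations of expressions $\CP_{\bowtie s}(\alpha,\beta)$, where $\alpha,\beta$ are formulas of $\logic$. We abbreviate
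\[
\CP_{=s}(\alpha,\beta)\equiv\CP_{\ge s}(\alpha,\beta)\land\CP_{\le s}(\alpha,\beta),
\qquad P_{\bowtie s}\alpha\equiv\CP_{\bowtie s}(\alpha,\top),
\]
and similarly for $P_{=s}$.

\begin{definition}[$\CPL$-Model]
A \emph{probability space} $\langle W,\Sigma,\mu\rangle$ consists of an algebra $\Sigma$ of subsets of $W$ and a finitely additive map $\mu:\Sigma\to S$ with $\mu(W)=1$. A \emph{$\CPL$-model} is a probability space with an evaluation $v_w$ for each $w\in W$, such that each set $[\alpha]=\{w\mid v_w\text{ satisfies }\alpha\}$ is in $\Sigma$.

The model satisfies $\alpha$ if $[\alpha]=W$. It satisfies $\CP_{\bowtie s}(\alpha,\beta)$ if
\[
\mu([\alpha\land\beta])/\mu([\beta])\bowtie s,
\]
where the quotient is taken to be $1$ when $\mu([\beta])=0$. Boolean combinations of these expressions are evaluated classically.
\end{definition}

\subsection{Small Model Property}

\begin{theorem}\label{thm:smp}
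A satisfiable $\CPL$-formula $A$ with $m$ probabilistic operators has a model with at most $2m+1$ worlds. Each world has a positive weight whose size is polynomial in the length of $A$.
\end{theorem}

\begin{proof}
Take a model of $A$. Let $I$ consist of the $\cpnb$-formulas that give a truth value to exactly the basic formulas of $A$, one for each choice of values. Put $x_a=\mu([a])$. For the $i$-th expression $\CP_{\bowtie s_i}(\alpha_i,\beta_i)$ in $A$, let $U_i$ and $V_i$ consist of the members of $I$ that make $\alpha_i\land\beta_i$ and $\beta_i$ true, respectively. Let $y$ be given by Lemma~\ref{lem:weights}. If $y_a>0$, then $[a]$ is not empty. We keep one world from each such $[a]$ and give it weight $y_a$. The resulting model satisfies $A$.
\end{proof}

\subsection{Complexity Bounds}

\begin{theorem}\label{thm:np}
If the basic problem is in $\cclass$, then satisfiability in $\CPL$ is in $\np^{\cclass}$.
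\end{theorem}

\begin{proof}
Guess the $\cpnb$-formulas and weights of the model in Theorem~\ref{thm:smp}. Use the oracle to check that each guessed formula is satisfiable. Then check that the weights sum to $1$ and that the input is true. The rational functions involved have polynomial size, and their lowest coefficients decide all comparisons, including $\approx$.
\end{proof}

\section{Iterated Conditional Probabilistic Logics}\label{sec:iter}

\subsection{Semantics}

The formulas of $\CPPL$ are given by
\[
A::=b\mid\lnot A\mid A\land A\mid\CP_{\bowtie s}(A,A),
\]
where $b$ is basic. As in~\cite{Kok}, the iterated logic may have more basic formulas than $\logic$. In this section, evaluations and the basic problem refer to the larger set.

\begin{definition}[$\CPPL$-Model]
A model has a non-empty set $U$ of worlds. Each $w\in U$ carries an evaluation $v_w$ and a probability space $\langle W_w,\Sigma_w,\mu_w\rangle$ with $W_w\subseteq U$. Basic formulas are evaluated at $w$ by $v_w$. The formula $\CP_{\bowtie s}(A,B)$ is evaluated as before, using $\mu_w$ and the sets $[C]_w=\{u\in W_w\mid C\text{ is true at }u\}$. All these sets must belong to $\Sigma_w$.
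\end{definition}

A formula is \emph{satisfiable} if it is true at some world of some model, and \emph{valid} if its negation is not satisfiable.

\subsection{Complexity Bounds}

\subsubsection{The Upper Bound}

\begin{theorem}\label{thm:pspace}
If the basic problem is in $\cclass$, then satisfiability in $\CPPL$ is in $\pspace^{\cclass}$. Every satisfiable formula has a finite model in which all sets are measurable.
\end{theorem}

\begin{proof}
A formula $A$ is a Boolean combination of basic formulas and of formulas $\CP_{\bowtie_is_i}(A_i,B_i)$, $1\le i\le m$. Call these its components.

\emph{Algorithm.} Try all the following choices in turn, and accept if one succeeds.
\begin{enumerate}
\item Choose truth values for the components that make $A$ true. Check the values of the basic components with the oracle. If $m=0$, stop here.
\item Choose at most $2m+1$ conjunctions $\bigwedge_i(\pm A_i\land\pm B_i)$. Give them positive weights with sum $1$, within the size bound of Lemma~\ref{lem:weights}. Check that these weights give the other components their chosen truth values.
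\item Check each chosen conjunction recursively.
\end{enumerate}

\emph{Correctness.} We use induction on the nesting depth of operators outside basic formulas. If $A$ is true at $w$, the conjunctions in step~2 partition $W_w$. Those of positive measure are satisfiable, and Lemma~\ref{lem:weights} supplies a successful choice.

Conversely, suppose that a choice succeeds. Take the disjoint union of finite models of the chosen conjunctions. Add a world with the evaluation from step~1, whose measure gives the chosen weights to worlds satisfying these conjunctions. If $m=0$, concentrate its measure on the new world itself. Then $A$ is true at the new world.

\emph{Complexity.} The recursion has linear depth. Each call receives a conjunction of possibly negated, pairwise disjoint occurrences of subformulas of the input. So each call stores polynomially many bits.
\end{proof}

\subsubsection{The Lower Bound}

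\begin{theorem}\label{thm:hard}
Satisfiability in $\CPPL$ is $\pspace$-hard.
\end{theorem}

\begin{proof}
We use the reduction of~\cite{Kok}, which replaces $\Box$ by $P_{\ge1}$. Satisfiability in the modal logic $\mathsf D$ is $\pspace$-hard, and $\mathsf D$ is complete for finite serial Kripke models~\cite{HM}. Such a model becomes a $\CPPL$-model if each world gets the uniform measure on its successors. A finite model from Theorem~\ref{thm:pspace} becomes a serial Kripke model if the successors of $w$ are the worlds of positive $\mu_w$-measure. In both constructions $\Box$ and $P_{\ge1}$ have the same truth condition.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Conditional Probabilities over Classical Propositional Logic}

Let $F=\Q(\eps)$ and let $\logic$ be classical propositional logic. Then $\CPL$ is, up to notation, the logic $\LPPS$. By Theorem~\ref{thm:smp}, it does not matter whether non-empty sets of measure zero are allowed.

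\begin{corollary}
Satisfiability is $\np$-complete for $\LPPS$ and $\pspace$-complete for its iterated version.
\end{corollary}

\begin{proof}
The basic problem is decidable in polynomial time, and $\LPPS$ contains propositional satisfiability. Apply Theorems~\ref{thm:np}, \ref{thm:pspace} and~\ref{thm:hard}.
\end{proof}

\subsection{Conditional Probabilities over Justification Logic}

\subsubsection{The Non-Iterated Logic}

Let $\logic$ be the justification logic $\J$, with the total constant specification as in~\cite{Kok}, and let $F=\Q(\eps)$. Then $\CPL$ is the logic $\CPJ$.

\begin{corollary}
Satisfiability in $\CPJ$ is $\Sigma^p_2$-complete.
\end{corollary}

\begin{proof}
The basic problem of $\J$ is in $\conp$~\cite{Kuz00,Kuz08}, so Theorem~\ref{thm:np} gives the upper bound. Satisfiability in $\J$ is already $\Sigma^p_2$-hard~\cite{Ach}.
\end{proof}

\subsubsection{The Iterated Logic}

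From now on $F$ is again either field. Terms and formulas are given by
\begin{align*}
t&::=c\mid x\mid t\cdot t\mid t+t\mid{!t},\\
A&::=p\mid t:A\mid\lnot A\mid A\land A\mid\CP_{\bowtie s}(A,A),
\end{align*}
where $c$ is a constant, $x$ is a variable and $p\in\Prop$. Application associates to the left. The basic formulas are the atoms and the \emph{assertions} $t:A$.

A \emph{scheme} is an expression with schematic variables for formulas, terms and thresholds, together with a side condition on the threshold variables alone. A subscript such as $r/s$ stands for a new variable whose value is fixed by the side condition. A \emph{pattern} is a scheme built from formula variables with $\lnot$ and $\land$. A \emph{propositional axiomatization} is a finite set $\PP$ of tautological patterns whose instances yield all tautologies by modus ponens.

The \emph{standard list} $\Ax_0(\PP)$ consists of $\PP$ and the schemes in Table~\ref{tab:ax}. The schemes \ax{C1}--\ax{C10} follow the axiomatization of~\cite{RMO}. We add \ax{D1} and \ax{D2} because our strict comparisons are primitive. Rules of inference play no role in the semantics, so we omit them.

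\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|cl|}
\hline
\ax{J} & $t:(A\to B)\to(u:A\to (t\cdot u):B)$\\
\ax{+} & $(t:A\lor u:A)\to(t+u):A$\\
\ax{D1} & $\CP_{<s}(A,B)\leftrightarrow\lnot\CP_{\ge s}(A,B)$\\
\ax{D2} & $\CP_{>s}(A,B)\leftrightarrow\lnot\CP_{\le s}(A,B)$\\
\ax{C1} & $\CP_{\ge0}(A,B)$\\
\ax{C2} & $\CP_{\le r}(A,B)\to\CP_{<s}(A,B)$, where $r<s$\\
\ax{C3} & $\CP_{<s}(A,B)\to\CP_{\le s}(A,B)$\\
\ax{C4} & $P_{\ge1}(A\leftrightarrow B)\to(P_{=s}A\to P_{=s}B)$\\
\ax{C5} & $P_{\le s}A\leftrightarrow P_{\ge1-s}\lnot A$\\
\ax{C6} & $(P_{=r}A\land P_{=s}B)\land P_{\ge1}\lnot(A\land B)\to P_{=\min(1,r+s)}(A\lor B)$\\
\ax{C7} & $P_{=0}B\to\CP_{=1}(A,B)$\\
\ax{C8} & $P_{=s}B\land P_{=r}(A\land B)\to\CP_{=r/s}(A,B)$, where $r\le s$ and $s\ne0$\\
\ax{C9} & $\CP_{\approx r}(A,B)\to\CP_{\ge s}(A,B)$, where $r,s\in\Q$ and $s<r$\\
\ax{C10} & $\CP_{\approx r}(A,B)\to\CP_{\le s}(A,B)$, where $r,s\in\Q$ and $s>r$\\
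\hline
\end{tabular}
\caption{The Standard Axioms}\label{tab:ax}
\end{table}

Let $\Ax$ be a finite list of schemes. A \emph{constant specification} $\CS$ assigns a set of these schemes to each constant. It is \emph{total} if every constant gets all of them. It is \emph{injective} if every constant gets at most one scheme and every scheme is assigned to some constant.

\begin{definition}[The Logic $\CPPJ$]
An \emph{evidence function} $\E$ assigns a set of formulas to each term, such that
\begin{enumerate}
\item if $A\to B\in\E(t)$ and $A\in\E(u)$, then $B\in\E(t\cdot u)$;
\item $\E(t)\cup\E(u)\subseteq\E(t+u)$;
\item if $A$ is an instance of a scheme in $\CS(c)$, then $A\in\E(c)$, $c:A\in\E(!c)$, ${!c}:c:A\in\E(!!c)$, and so on.
\end{enumerate}
An evaluation consists of a truth assignment to $\Prop$ and an evidence function. It makes $t:A$ true when $A\in\E(t)$. The logic $\CPPJ(\Ax,\CS)$ is $\CPPL$ with these evaluations. The list $\Ax$ is \emph{sound} if all instances of its schemes are valid.
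\end{definition}

The standard list is sound, by inspection.

Let $H$ be a finite set of assertions, and let $\E_H$ be the least evidence function that makes them true. We have $B\in\E_H(t)$ exactly when $t:B$ has a \emph{derivation}. This is a tree whose inner nodes apply conditions 1 and 2, and whose leaves come from $H$ or from condition 3. It has at most as many nodes as $t$ has symbols. Since $\E_H$ is least, and every evaluation occurs in a one-world model,
\begin{equation}\label{eq:least}
\textstyle\bigwedge H\to t:B\text{ is valid}\iff B\in\E_H(t).
\end{equation}
Similarly, let $H$ be the set of positive assertions of a $\cpnb$-formula. The formula is satisfiable exactly when no atom occurs with both signs and no conjunct $\lnot\,t:B$ has $B\in\E_H(t)$.

The \emph{plan} of a derivation consists of its tree of terms and, for each leaf, the member of $H$ or the scheme used there. The next lemma is the unification argument of~\cite{Kuz00,Kok}.

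\begin{lemma}\label{lem:plan}
Fix a plan.
\begin{enumerate}[label=(\arabic*)]
\item If some derivation follows the plan, then the formulas justified at the roots of such derivations are the instances of a single scheme.
\item Given the plan and a formula $B$, one can in polynomial time either reject or compute a set of equalities between threshold variables of the leaves and given thresholds. A derivation for $B$ follows the plan exactly when there is no rejection and these equalities have a solution that satisfies the side conditions of the leaves.
\end{enumerate}
\end{lemma}

\begin{proof}
Rename the variables of the leaves apart, and give each inner node a new formula variable. An application node with variable $Z$ and children $X,Y$ imposes the equation $X=(Y\to Z)$. A sum node imposes equality with its child. For (2), we also equate the root with $B$. This is a first-order unification problem with three sorts, solvable in polynomial time on directed acyclic graphs~\cite{PW}.

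The derivations are the ground instances of a most general unifier that satisfy the side conditions. On thresholds, the unifier only imposes equalities. The remaining formula and term variables are unconstrained. In (1), the threshold variables that do not occur at the root are quantified existentially in the side condition.
\end{proof}

\subsubsection{Undecidability}

The \emph{five laws} are \ax{C4}, \ax{C6}, \ax{C8} and
\[
\ax{T}\quad\lnot P_{\ge s}A\to P_{\le s}A,
\qquad\qquad
\ax{L}\quad P_{\le r}A\to\lnot P_{\ge s}A,\ \text{where }r<s.
\]
A law is \emph{schematically derivable} from $\Ax$ if all its instances have modus ponens proofs with one common tree and the same scheme of $\Ax$ at each leaf. All five are schematically derivable from $\Ax_0(\PP)$. For \ax{T} and \ax{L}, combine \ax{D1} with \ax{C3} and \ax{C2}, respectively.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume one of the following.
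\begin{enumerate}[label=(\alph*)]
\item $\Ax$ is sound and contains a propositional axiomatization, the five laws are schematically derivable from $\Ax$, and $\CS$ is injective.
\item $\Ax=\Ax_0(\PP^*)$ for the propositional axiomatization $\PP^*$ of Lemma~\ref{lem:total}, and $\CS$ is total.
\end{enumerate}
Then there is a fixed finite set $H$ of assertions such that $\HTP(F)$ many-one reduces to the set of terms $t$ for which $\bigwedge H\to t:\top$ is valid. In particular, for $F=\Q(\eps)$, satisfiability in $\CPPJ(\Ax,\CS)$ is undecidable.
\end{theorem}

We will use the five laws as arithmetical gates, whose inputs and outputs are thresholds hidden in a derivation. There are two obstacles. A term for a law may justify more than the instances of that law, for example a version with intervals. Also, a propositional proof need not force different gates to use the same numbers. We deal with these in turn.

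After abbreviations are unfolded, a law $\Lambda$ is a Boolean combination of expressions $\CP_{\bowtie s}(\cdot,\cdot)$, which we call its \emph{components}. Fix distinct atoms $p,q$ other than $p_0$. Let $\tau$ assign a threshold to each component, independently and regardless of the side condition. We write $\Lambda[\tau]$ for the formula with these thresholds and with $A=p$, $B=q$.

\begin{definition}[Selective Logics]
A term $u$ \emph{represents} $\Lambda$ over $H$ if
\begin{enumerate}
\item $\E_H(u)$ contains all instances of $\Lambda$;
\item each member of $\E_H(u)$ arises from $\Lambda$ by replacing the components with $\CP$-formulas whose thresholds $\tau$ make $\Lambda[\tau]$ valid.
\end{enumerate}
The logic is \emph{selective} if there is a finite set $H$ of assertions of the form $x:A$, with $x$ a variable, such that the following hold. Each of the five laws is represented over $H$. For each pattern $\Phi$ of some propositional axiomatization there is a term $u$ such that $\E_H(u)$ is exactly the set of instances of $\Phi$.
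\end{definition}

\begin{lemma}\label{lem:inj}
In case (a) the logic is selective.
\end{lemma}

\begin{proof}
Let $H=\emptyset$. Constants give the required terms for the propositional patterns. Let $u$ be the term that records a schematic proof of a law $\Lambda$. It has only one plan. So $\E_H(u)$ is the set of instances of one scheme $\Psi$, by Lemma~\ref{lem:plan}. These instances are valid, and they include the instances of $\Lambda$.

Take the instance of $\Lambda$ with $A=p$, $B=q$, $r=1/3$ and $s=1/2$, and write it as $\Psi\theta$. For each of the five laws, every component occurs in this instance just once, and replacing any one component by a new atom gives an invalid formula.

Suppose that $\theta(X)$ contains a component, for some formula variable $X$ of $\Psi$. Then $X$ occurs once in $\Psi$. Replacing the component by a new atom inside $\theta(X)$ gives an invalid instance of $\Psi$, which is impossible. Hence $\Psi$ itself displays the Boolean structure of $\Lambda$ and the operators of all its components.

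Now take any instance $\Psi\theta'$, and let $\tau$ be the thresholds of these operators. Use $\theta$ on the formula variables and $\theta'$ on the threshold variables. The result is $\Lambda[\tau]$. It is an instance of $\Psi$, because the side condition concerns only thresholds. So it is valid.
\end{proof}

\begin{lemma}\label{lem:total}
There is a propositional axiomatization $\PP^*$ such that the logic with axioms $\Ax_0(\PP^*)$ and the total specification is selective.
\end{lemma}

\begin{proof}
Consider the patterns
\begin{align*}
M_4&=X_1\to(X_2\land X_3\to X_4),\\
M_6&=((X_1\land X_2)\land X_3)\land X_4\to X_5,\\
M_8&=X_1\land(X_2\land X_3)\to X_4.
\end{align*}
Let $\Phi_1,\dots,\Phi_n$ list the patterns of some propositional axiomatization, the three tautologies $M_j\to M_j$, and the two tautologies
\begin{gather}
(X\leftrightarrow\lnot Y)\to((X\to Z)\to(\lnot Y\to Z)),\label{eq:T}\\
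(X\leftrightarrow\lnot Y)\to((Z\to X)\to(Z\to\lnot Y)).\label{eq:L}
\end{gather}
Let $W$ be a new variable, and let $\kappa_i(W)$ be $W\land\lnot W$ preceded by $2i+1$ negations. The set $\PP^*$ consists of
\[
\kappa_i(W)\qquad\text{and}\qquad\kappa_i(W)\to(\kappa_i(W)\to\Phi_i),\qquad 1\le i\le n.
\]
These are tautologies, and they yield each $\Phi_i$ by modus ponens.

Let $H=\{z_i:\kappa_i(p)\mid1\le i\le n\}$, with distinct variables $z_i$, and fix a constant $c$. Only one scheme has an instance that is an implication with antecedent $\kappa_i(p)$. So $u_i=c\cdot z_i\cdot z_i$ justifies exactly the instances of $\Phi_i$.

The only axioms with a conjunction as antecedent are the instances of \ax{C6}, \ax{C7} and \ax{C8}. Among these, $M_6$ matches just \ax{C6}, and $M_8$ matches just \ax{C8}. The pattern $M_4$ matches just \ax{C4}, since the second antecedents in \ax{J} and in $\PP^*$ are not conjunctions. So if $\Phi_i$ is $M_j\to M_j$, then $u_i\cdot c$ justifies exactly the instances of the corresponding law.

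The axioms of the form $X\leftrightarrow\lnot Y$ are the instances of \ax{D1} and \ax{D2}. There $X$ is a strict comparison. The only scheme with a strict comparison as antecedent is \ax{C3}, and the only one with a strict comparison as consequent is \ax{C2}. So $u_i\cdot c\cdot c$ represents \ax{T} when $\Phi_i$ is~\eqref{eq:T}, and represents \ax{L} when $\Phi_i$ is~\eqref{eq:L}.
\end{proof}

For the next two lemmas we fix a selective logic and write $\E$ for $\E_H$. The first lemma is a form of the principal type property of modus ponens~\cite{HinM}. The second plays the role of the converse principal type theorem discussed there, and holds for every propositional axiomatization.

A \emph{splitting} of a pattern divides the occurrences of each variable into classes and gives each class its own variable. Two occurrences in a tautology are \emph{tied} if they lie in the same class in every splitting that is still a tautology. For example, the occurrences of $X$ in $X\to(W\to X)$ are tied. A \emph{position} is a path through $\lnot$ and $\land$ in a syntax tree, with abbreviations unfolded.

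\begin{lemma}\label{lem:tied}
From a tautological pattern $\Phi$ one can compute a term $t_\Phi$ such that $\E(t_\Phi)$ contains all instances of $\Phi$ and has the following property. If two occurrences in $\Phi$ are tied and a member of $\E(t_\Phi)$ has a subformula at one of their positions, then it has the same subformula at the other.
\end{lemma}

\begin{proof}
Search for a modus ponens proof of $\Phi$. Replace its axioms by the terms that selectivity provides, and its inferences by applications. This gives $t_\Phi$.

Suppose that $\E(u)$ and $\E(u')$ are the sets of instances of patterns $\Psi$ and $\Psi'$ with disjoint variables. Then $\E(u\cdot u')$ is the set of instances of $Z\sigma$, where $Z$ is new and $\sigma$ is a most general unifier of $\Psi$ and $\Psi'\to Z$. The given proof shows that all the required unifiers exist. By induction, $\E(t_\Phi)$ is the set of instances of a tautological pattern $\Phi'$, and $\Phi=\Phi'\theta$ for some $\theta$.

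Obtain $\theta^\circ$ by replacing each variable occurrence in each $\theta(Y)$ by a different new variable. Then $\Phi'\theta^\circ$ is a splitting of $\Phi$ and a tautology. So two tied occurrences receive the same new variable. This means that they lie at the same relative position below two occurrences of one variable of $\Phi'$. The claim follows for every instance of $\Phi'$.
\end{proof}

\begin{lemma}[Wiring]\label{lem:wiring}
Let $L_1,\dots,L_m$ be patterns, which may share variables, but none of which contains a variable twice. Let $u_1,\dots,u_m$ be terms such that $\E(u_i)$ contains only instances of $L_i$. One can compute a term $t$ such that $\top\in\E(t)$ if and only if a single substitution $\sigma$ satisfies $L_i\sigma\in\E(u_i)$ for all $i$.
\end{lemma}

\begin{proof}
Let $X$ range over the variables of the $L_i$. Take new variables $X^-$, $X^+$ and $W_1,\dots,W_m$. Obtain $L_i'$ from $L_i$ by replacing each $X$ with $X^+$ if it lies under an even number of negations, and with $X^-$ otherwise. Put
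\begin{align*}
\Gamma&=\textstyle\bigwedge_X\big((X^-\to X)\land(X\to X^+)\big),\\
\Delta&=\textstyle\bigwedge_i(W_i\to L_i')\land\bigwedge_X(X^-\to X^+),\\
\Phi&=(W_1\to L_1)\to\dots\to(W_m\to L_m)\to(\Gamma\to\Delta).
\end{align*}
The formula $\Gamma$ implies $L_i\to L_i'$ by monotonicity, so $\Phi$ is a tautology.

We claim that all occurrences of each $X$ in $\Phi$ are tied. Consider a splitting that separates some of them. We falsify it, giving all classes of any other variable a common truth value.
\begin{itemize}
\item Suppose that the two occurrences of $X$ in $\Gamma$ are separated. Make $X^-$ and the class of the first occurrence true. Make $X^+$, the other classes of $X$ and all $W_i$ false, and the remaining variables true. Then all antecedents of $\Phi$ are true, but $X^-\to X^+$ is false.
\item Otherwise the occurrence of $X$ in some $L_i$ is separated from both occurrences in $\Gamma$. Since $L_i$ repeats no variable, we can fix its other variables so that its value depends on $X$. Let $b$ be the value of $X$ that makes $L_i$ true. Give the value $b$ to the class of this occurrence, and the opposite value to the other classes of $X$ and to $X^-,X^+$. For each $Y\ne X$, give $Y^-$ and $Y^+$ the value of $Y$. Make $W_i$ true and the other $W_j$ false. Then all antecedents of $\Phi$ are true, but $W_i\to L_i'$ is false.
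\end{itemize}
This proves the claim. Let $k=t_{X\to(W\to X)}$, and define
\[
t_0=t_\Phi\cdot(k\cdot u_1)\cdots(k\cdot u_m),\qquad t=k\cdot t_{X\to X}\cdot t_0.
\]
We have $\top\in\E(t)$ exactly when $\E(t_0)$ is not empty.

If $\sigma$ exists, extend it arbitrarily to the new variables. Then $(W_i\to L_i)\sigma\in\E(k\cdot u_i)$ for all $i$, so $(\Gamma\to\Delta)\sigma\in\E(t_0)$.

Conversely, suppose that $\E(t_0)$ is not empty. Then $\E(t_\Phi)$ contains a formula $D=B_1\to\dots\to B_m\to C$, where $A_i\to B_i\in\E(k)$ for some $A_i\in\E(u_i)$. By Lemma~\ref{lem:tied} for $k$, the formula $D$ has $A_i$ at the position of $L_i$ in $\Phi$. Each $A_i$ is an instance of $L_i$. By the claim and Lemma~\ref{lem:tied} for $t_\Phi$, these instances agree on their shared variables. They therefore come from a single substitution.
\end{proof}

We now put polynomial equations into a form that suits the five laws. The \emph{parameters} are $0$, $1/2$, $1$ and, if $F=\Q(\eps)$, also $\eps$. A \emph{letter} is a parameter or an unknown ranging over $S$. A \emph{guarded system} is a finite set of constraints
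\[
a<b,\qquad c=a+b,\qquad a=bc
\]
on letters, which meets three requirements. It contains $0<a$ for every unknown $a$. Together with $c=a+b$, it contains $a<1/2$ and $b<1/2$. Together with $a=bc$, it contains $a<b$.

\begin{lemma}\label{lem:guarded}
$\HTP(F)$ many-one reduces to the solvability of guarded systems.
\end{lemma}

\begin{proof}
Every $z\in F$ has the form $(a-b)/c$ with $0<a,b,c<1$: take $c=1/(2|z|+2)$, $b=1/2$ and $a=1/2+zc$. Substitute such an expression for each unknown, clear denominators and move the negative terms to the other side. Add $1$ to both sides and multiply by $1/2$. This gives an equation $g=h$, where $g$ and $h$ are non-empty sums of non-empty products of letters with values in $(0,1)$.

The interval $(0,1)$ is closed under products and under $(a,b)\mapsto a/2+b/2$. These operations compute $2^{-N}g$ and $2^{-N}h$ for a common $N\geq 1$. Introduce an unknown for each intermediate result, and use the same unknown for the two final results. Require all unknowns to lie strictly between $0$ and $1$. The guards can be added without losing solutions, since a product is less than each factor and each summand is less than $1/2$.
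\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:inj} and~\ref{lem:total} the logic is selective. For each parameter $e$, add to $H$ the assertion $x_e:P_{=e}p$, with a new variable $x_e$. This does not change the evidence of the terms chosen so far.

Let a guarded system be given. Put $\mathcal C=\{p,\ q,\ p\lor q,\ \top,\ p\land\top\}$. For each letter $a$ and each $C\in\mathcal C$ take pattern variables $G_{a,C}$ and $U_{a,C}$. They are intended to stand for $P_{\ge a}C$ and $P_{\le a}C$. Write $Q_{a,C}$ for $G_{a,C}\land U_{a,C}$.

We apply Lemma~\ref{lem:wiring} to the following patterns and terms. The name of a law stands for a term that represents it. Each occurrence of $V$ is a new variable.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
 & pattern & term & taken for\\\hline
1 & $\lnot G_{a,C}\to U_{a,C}$ & \ax{T} & all $a$ and $C$\\
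2 & $V\to(Q_{a,C}\to Q_{a,C'})$ & \ax{C4} & all $a$ and $C\ne C'$\\
3 & $Q_{e,p}$ & $x_e$ & each parameter $e$\\
4 & $Q_{a,\top}\land Q_{a,p\land\top}\to Q_{1,p}$ & \ax{C8} & each unknown $a$\\
5 & $U_{a,p}\to\lnot G_{b,p}$ & \ax{L} & each constraint $a<b$\\
6 & $(Q_{a,p}\land Q_{b,q})\land V\to Q_{c,p\lor q}$ & \ax{C6} & each constraint $c=a+b$\\
7 & $Q_{b,\top}\land Q_{a,p\land\top}\to Q_{c,p}$ & \ax{C8} & each constraint $a=bc$
\end{tabular}
\end{center}
No pattern repeats a variable, and each term justifies only instances of its pattern. By~\eqref{eq:least} and Lemma~\ref{lem:guarded}, it remains to show that a substitution $\sigma$ as in Lemma~\ref{lem:wiring} exists if and only if the system is solvable.

($\Longleftarrow$) Given a solution, substitute the intended formulas. For $V$ take $P_{\ge1}(C\leftrightarrow C')$ in line 2 and $P_{\ge1}\lnot(p\land q)$ in line 6. Line 3 becomes the formula justified by $x_e$, and every other pattern becomes an instance of its law. In lines 4 and 7 we use \ax{C8} with $A=p$ and $B=\top$. Its side condition holds because of the guards.

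($\Longrightarrow$) Let $\sigma$ be given. By line 1, $G_{a,C}\sigma$ and $U_{a,C}\sigma$ are $\CP$-formulas. Let $I_{a,C}$ be the interval in $S$ that has their thresholds as lower and upper end. We now use the validity of the formulas $\Lambda[\tau]$. Note that every distribution on the truth values of $p$ and $q$ occurs at some world of some model.
\begin{itemize}
\item By line 1, $I_{a,C}$ is not empty. Otherwise a probability strictly between its two ends would refute $\ax{T}[\tau]$.
\item By line 2, $I_{a,C}\subseteq I_{a,C'}$. To see this, let $p$ and $q$ be the same event, with any probability in $I_{a,C}$. Hence $I_{a,C}$ does not depend on $C$, and we call it $I_a$.
\item By line 3, $I_e=\{e\}$ for each parameter $e$.
\item By line 4, $I_a$ is a single point for each unknown $a$. Indeed, if it contained $r<s$, we could give $q$ probability $s$ and $p\land q$ probability $r$. The conditional probability $r/s$ would then lie outside $I_1=\{1\}$.
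\end{itemize}
Give each unknown $a$ the unique value in $I_a$. Line 5 shows that all constraints $a<b$ hold. For a constraint $c=a+b$, the guards now give $a+b<1$. So $p$ and $q$ can be disjoint events with probabilities $a$ and $b$, and line 6 forces $c=a+b$. For a constraint $a=bc$, the guard gives $a<b$. So $q$ and $p\land q$ can have probabilities $b$ and $a$, and line 7 forces $c=a/b$. Thus we have a solution.

The last statement of the theorem follows from Theorem~\ref{thm:denef}.
\end{proof}

For rational thresholds the reduction can be reversed.

\begin{theorem}\label{thm:rational}
Let $F=\Q$, and assume (a) or (b) of Theorem~\ref{thm:main}. Suppose that $\CS$ is computable and that the side conditions are Boolean combinations of polynomial inequalities with integer coefficients. Then satisfiability in $\CPPJ(\Ax,\CS)$ is Turing equivalent to $\HTP(\Q)$.
\end{theorem}

\begin{proof}
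One reduction is Theorem~\ref{thm:main}. For the other, Theorem~\ref{thm:pspace} shows that it is enough to decide whether $B\in\E_H(t)$. There are finitely many plans, and we can list them. By Lemma~\ref{lem:plan}, each leads to a Boolean combination of polynomial inequalities over $\Q$.

A rational is non-negative exactly when it is a sum of four rational squares, and non-zero exactly when it has an inverse. Conjunctions and disjunctions of equations are expressed by sums of squares and by products. So each plan yields one instance of $\HTP(\Q)$.
\end{proof}

\subsubsection{A Decidable Axiomatization}

We now restore decidability for the total specification, without giving up any axiom. The idea is to add schemes that a derivation can use instead of guessing a number.

Take one of the schemes \ax{D1}, \ax{D2}, \ax{C1}--\ax{C8}, with abbreviations unfolded. A \emph{variant} keeps its Boolean structure and the arguments of its components. Each occurrence of a component gets an arbitrary comparison from $\{<,\le,\ge,>\}$ and a threshold variable of its own.

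A \emph{valuation} assigns an element of $S$ to each pair of arguments written in the scheme. The only restriction concerns \ax{C5}, where the values of $(A,\top)$ and $(\lnot A,\top)$ must sum to $1$. The side condition of a variant says that it is true under every valuation. This condition depends only on the relative order of $0$, $1$, the thresholds $s$ and the numbers $1-s$.

\begin{definition}[Order Axioms]
The finite list $\Ord$ consists of all variants and, for ${\bowtie}\in\{<,\le,\ge,>\}$, the schemes
\begin{equation}\label{eq:approx}
\CP_{\approx r}(A,B)\to\CP_{\bowtie s}(A,B),\quad\text{where }r\bowtie s\text{ and }r\not\approx s.
\end{equation}
\end{definition}

All order axioms are valid. They include all instances of \ax{D1}, \ax{D2}, \ax{C1}--\ax{C3}, \ax{C5}, \ax{C9} and \ax{C10}. We may therefore assume that plans never use these eight schemes.

For the rest of this section, let $\Ax=\Ax_0(\PP)\cup\Ord$ for an arbitrary propositional axiomatization $\PP$, and let $\CS$ be total.

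\begin{lemma}[Small Thresholds]\label{lem:small}
Let $B\in\E_H(t)$. Then there are a set $N\subseteq S$ and a derivation of $t:B$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item A straight-line program of length polynomial in the size of $H$, $t$ and $B$ computes all members of $N$.
\item In the derivation, each threshold of an operator $\CP_{\approx}$ is the standard part of a member of $N$. Every other threshold is a member of $N$ or the midpoint of two members.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a derivation and its plan. Let $N$ be the least set such that
\begin{itemize}
\item $N$ contains $0$, $1/2$, $1$ and all thresholds in $H$ and $B$;
\item $N$ is closed under $s\mapsto1-s$;
\item if a leaf uses \ax{C6} or \ax{C8} with $r,s\in N$, then $N$ contains the threshold of its consequent.
\end{itemize}
Each leaf contributes at most one number and its complement. This gives (1).

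\emph{The translation.} For $s\in S\setminus N$, let $m(s)$ be the midpoint of the two neighbours of $s$ in $N$. Obtain $A^*$ from $A$ by changing all its operators, at every depth, as follows.
\begin{itemize}
\item An operator with a threshold in $N$ is unchanged.
\item If $s\notin N$ and $s<1/2$, then $\CP_{\ge s}$ and $\CP_{>s}$ become $\CP_{\ge m(s)}$, while $\CP_{\le s}$ and $\CP_{<s}$ become $\CP_{<m(s)}$.
\item If $s\notin N$ and $s>1/2$, then $\CP_{\ge s}$ and $\CP_{>s}$ become $\CP_{>m(s)}$, while $\CP_{\le s}$ and $\CP_{<s}$ become $\CP_{\le m(s)}$.
\item The operator $\CP_{\approx r}$ is unchanged if $r\approx n$ for some $n\in N$. Otherwise it becomes $\CP_{<0}$.
\end{itemize}
The translation fixes $H$, $B$ and $\top$, and it commutes with the connectives and with $u:(\cdot)$. So it preserves the inner steps of the derivation, and the instances of $\PP$, \ax{J} and \ax{+}. The new thresholds satisfy (2). Since $\CS$ is total, it remains to show that the other axioms at the leaves are mapped to axioms.

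\emph{Leaves that use \ax{C4}, \ax{C6}, \ax{C7} or \ax{C8}.} If the thresholds displayed in the antecedents lie in $N$, so does the one in the consequent. The image is then an instance of the same scheme. Otherwise an antecedent has a conjunct $P_{=s}C$ with $s\notin N$. With $m=m(s)$, its image is
\[
P_{\ge m}C^*\land P_{<m}C^*\qquad\text{or}\qquad P_{>m}C^*\land P_{\le m}C^*.
\]
Both are false under every valuation. So the image of the leaf is an instance of a variant.

\emph{Leaves that use a variant.} Let $T$ be the finite set of thresholds in the derivation. Choose a positive $\delta\in F$ below all distances between distinct points of $N\cup T$. Define $h:S\to S$ as follows. It is the identity on $N$. If $z$ lies strictly between neighbours $a<b$ of $N$ with midpoint $m$, then
\[
h(z)=\begin{cases}a+\delta&\text{if }z<m\text{ or }z=m>1/2,\\
b-\delta&\text{if }z>m\text{ or }z=m<1/2.\end{cases}
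\]
Here $m\ne1/2$, because $1/2\in N$. We have $h(1-z)=1-h(z)$, so composing a valuation with $h$ gives a valuation.

Suppose that the translation changes a comparison ${\bowtie}\,s$ other than $\approx$, with $s\in T$, into ${\bowtie'}\,s'$. Then
\[
z\bowtie's'\iff h(z)\bowtie s\qquad\text{for all }z\in S.
\]
For $s\in N$, this holds because $h$ maps each gap of $N$ into itself. For $s$ in the gap $(a,b)$, it follows from $a+\delta<s<b-\delta$ and the definition of $h$. So the translated variant has, under any valuation, the value that the original has under the composed valuation. Hence it satisfies the side condition.

\emph{Leaves that use~\eqref{eq:approx}.} If $\CP_{\approx r}$ becomes $\CP_{<0}$, the image is an instance of a variant of \ax{C2}. Otherwise $r\approx n$ for some $n\in N$. If $s\in N$, neither operator changes. So let $s\notin N$, and by symmetry let $s<r$. Since $s\not\approx r$, we have $s<n$, and therefore $m(s)<(s+n)/2$. This gives $m(s)<r$ and $m(s)\not\approx r$. The image is again an instance of~\eqref{eq:approx}.
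\end{proof}

\begin{theorem}\label{thm:decidable}
For either field $F$, every propositional axiomatization $\PP$ and the total specification $\CS$, satisfiability in $\CPPJ(\Ax_0(\PP)\cup\Ord,\CS)$ is $\pspace$-complete.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:pspace} and~\ref{thm:hard}, it suffices to decide $B\in\E_H(t)$ in polynomial space. Go through all plans and all straight-line programs within the bound of Lemma~\ref{lem:small}. For each pair, go through all assignments of the values described in that lemma to the threshold variables of the leaves. Accept if one assignment lies in $S$ and satisfies the equalities and side conditions of Lemma~\ref{lem:plan}. The two lemmas show that this is correct.

We never write the values out. A standard part is represented by a number $n$ of which it is the standard part. Unification equates a threshold of $\CP_\approx$ only with other thresholds of $\CP_\approx$, and such an equality becomes $n\approx n'$. The side condition in~\eqref{eq:approx} becomes ``$n\bowtie s$ and $n\not\approx s$''. The relation $\approx$ is a sign test, by~\eqref{eq:inf} if $F=\Q(\eps)$ and trivially if $F=\Q$. So every check, including the check that no divisor is zero, is a sign test on a straight-line program of polynomial length. Lemma~\ref{lem:sign} completes the proof.
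\end{proof}

The list in Theorem~\ref{thm:decidable} still meets the requirements on $\Ax$ in case (a) of Theorem~\ref{thm:main}. So over $\Q(\eps)$, the same axioms give a $\pspace$-complete logic with the total specification and an undecidable logic with any injective one.

\section{Conclusion}\label{sec:concl}

As operators over a base logic, approximate conditional probabilities obey the same upper bounds as unconditional ones. Their axioms behave differently once they can serve as evidence. A term can then hide a system of polynomial equations. For injective specifications this happens in every sound finite system that contains propositional logic and schematically derives the five laws. For the total specification it happens for some lists of axioms and not for others.

Two cases remain open. First, consider the standard list with the total specification and without the order axioms. We proved undecidability only for the specially designed set $\PP^*$. Is the logic undecidable for the textbook axiomatizations of propositional logic, or even for all of them? Second, our bounds for $\LPPS$ and $\CPJ$ count the exponents of $\eps$ in unary. Do they persist when the exponents are written in binary?

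\begin{thebibliography}{99}

\bibitem{Ach} A.~Achilleos. NEXP-completeness and universal hardness results for justification logic. In \emph{CSR 2015}. arXiv:1503.00362.

\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38, 2009.

\bibitem{Art} S.~Artemov. Explicit provability and constructive semantics. \emph{Bull. Symb. Logic} 7, 2001.

\bibitem{BK} S.~Buss and R.~Kuznets. Lower complexity bounds in justification logic. \emph{Ann. Pure Appl. Logic} 163, 2012.

\bibitem{Den} J.~Denef. The Diophantine problem for polynomial rings and fields of rational functions. \emph{Trans. Amer. Math. Soc.} 242, 1978.

\bibitem{FHM} R.~Fagin, J.~Y. Halpern and N.~Megiddo. A logic for reasoning about probabilities. \emph{Inform. and Comput.} 87, 1990.

\bibitem{HM} J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artif. Intell.} 54, 1992.

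\bibitem{HinM} J.~R. Hindley and D.~Meredith. Principal type-schemes and condensed detachment. \emph{J. Symb. Logic} 55, 1990.

\bibitem{IIMM} D.~Ibeling, T.~Icard, K.~Mierzewski and M.~Moss\'e. Probing the quantitative--qualitative divide in probabilistic reasoning. arXiv:2307.05659, 2023.

\bibitem{Jer} R.~G. Jeroslow. Asymptotic linear programming. \emph{Oper. Res.} 21, 1973.

\bibitem{Kok} I.~Kokkinis. The complexity of satisfiability in non-iterated and iterated probabilistic logics. arXiv:1712.00810, 2017.

\bibitem{KMOS} I.~Kokkinis, P.~Maksimovi\'c, Z.~Ognjanovi\'c and T.~Studer. First steps towards probabilistic justification logic. \emph{Logic J. IGPL} 23, 2015.

\bibitem{KOS} I.~Kokkinis, Z.~Ognjanovi\'c and T.~Studer. Probabilistic justification logic. In \emph{LFCS 2016}.

\bibitem{KP} J.~Kraj\'{\i}\v{c}ek and P.~Pudl\'ak. The number of proof lines and the size of proofs in first order logic. \emph{Arch. Math. Logic} 27, 1988.

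\bibitem{Kuz00} R.~Kuznets. On the complexity of explicit modal logics. In \emph{CSL 2000}.

\bibitem{Kuz08} R.~Kuznets. \emph{Complexity Issues in Justification Logic}. PhD thesis, City University of New York, 2008.

\bibitem{Mil} R.~Milnikel. Derivability in certain subsystems of the Logic of Proofs is $\Pi^p_2$-complete. \emph{Ann. Pure Appl. Logic} 145, 2007.

\bibitem{OSS} Z.~Ognjanovi\'c, N.~Savi\'c and T.~Studer. Justification logic with approximate conditional probabilities. In \emph{LORI 2017}.

\bibitem{OAI} OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, September 2026. \texttt{github.com/openai/math}.

\bibitem{PW} M.~S. Paterson and M.~N. Wegman. Linear unification. \emph{J. Comput. System Sci.} 16, 1978.

\bibitem{RMO} M.~Ra\v{s}kovi\'c, Z.~Markovi\'c and Z.~Ognjanovi\'c. A logic with approximate conditional probabilities that can model default reasoning. \emph{Int. J. Approx. Reason.} 49, 2008.

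\end{thebibliography}

\end{document}
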